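# Short Convergence Proofs for Adaptive Incentive Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who does not know the preferences of strategic agents can estimate them while issuing incentives. Ratliff and Fiez proved convergence of such a scheme with exact and with noisy observations. We give shorter proofs of both theorems, under weaker hypotheses. The noise-free theorem follows from evaluating the planner's update objective at two points. The noisy theorem follows from the same inequality and a two-line supermartingale construction that needs no stopping times. Beyond elementary calculus and probability, we use only the convergence of nonnegative supermartingales.

## 1. Introduction

A platform or regulator that steers its users through incentives rarely knows their costs, and must infer them from the responses it provokes. Ratliff and Fiez [1] proposed alternating a mirror descent estimate of each agent's type with a redesign of the incentives. Their convergence result has a noise-free part [1, Theorem 1] and a noisy part [1, Theorem 3]. We reprove both in full. Their separate result on perturbations of Nash equilibria is not treated here.

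The analysis in [1] draws on online learning and on adaptive control. It first adapts a prox-mapping lemma of Nemirovski et al. [2]. In the noisy case it then follows [3, 4], using the Robbins–Siegmund theorem [5], a case distinction on the step sizes, Kronecker's lemma, and a martingale law of large numbers. The standard proof of the Robbins–Siegmund theorem itself requires localization by stopping times (see, e.g., [6, Section 3]).

Later arguments cover different settings. Azizan and Hassibi [7] obtain convergence of mirror descent from an exact identity, but for unconstrained updates and, for the squared loss, half the range of step sizes needed here. Vasileiou, Zhang and Zhang [8] weaken the excitation requirement in incentive design, but use a least squares estimator.

Our argument makes three simplifications.

1. We compare two values of the function that the update minimizes, instead of expanding differences of Bregman divergences. This gives the noise-free theorem in a few lines.
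2. We add one to the Lyapunov function, which turns the additive noise term into a multiplicative one. A single nonnegative supermartingale then replaces the Robbins–Siegmund theorem and its stopping times. The same construction supplies the law of large numbers.
3. We use the compactness of the parameter set, assumed throughout [1], to reduce the implicit growth condition on the step sizes to a harmonic lower bound. The case distinction disappears, along with two hypotheses on the steps.

The inequality in the first step is classical [2], and our derivation uses the three-point property of Chen and Teboulle [9] in the form given by Tseng [10]. In the noise-free case we therefore claim a shorter route to a known inequality. The larger saving is in the noisy case. There, division by a product comes from [5]. We do not know a source for the shift by one, although it may be folklore.

Sections 2 and 3 describe the model and the estimator. Sections 4 and 5 treat the noise-free and noisy cases, and Section 6 concludes. The appendices contain the two deferred proofs.

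## 2. Problem Formulation

Agent $i$ has an unknown type $\theta_i^*\in\mathbb R^m$. At iteration $k$ the planner issues the incentive $\langle\Psi(x),\alpha_i^k\rangle$ and observes the collective response $x^{k+1}$. The vectors of basis functions $\Phi$ and $\Psi$ are known.

Under *Nash-play*, the nominal cost is $\langle\Phi(x),\theta_i^*\rangle$, and the planner forms
$$\xi_i^k=D_i\Phi(x^{k+1}),\qquad y_i^{k+1}=-\langle D_i\Psi(x^{k+1}),\alpha_i^k\rangle .$$
Under *myopic-play*, the nominal update rule is $\langle\Phi(x),\theta_i^*\rangle$, and the planner forms
$$\xi_i^k=\Phi(x^k),\qquad y_i^{k+1}=x_i^{k+1}-\langle\Psi(x^k),\alpha_i^k\rangle .$$
The first-order Nash condition in one case, and the update rule in the other, give $y_i^{k+1}=\langle\xi_i^k,\theta_i^*\rangle$.

Every argument below concerns one agent at a time, so we drop the index $i$. Allowing for noise, the model is
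$$y^{k+1}=\langle\xi^k,\theta^*\rangle+w^{k+1}.$$

The type lies in a known compact convex set $\Theta$. At each iteration the planner has a closed convex admissible set $\Theta^k\subseteq\Theta$ containing $\theta^*$. Under Nash-play this set is cut out by the observed second-order conditions, and under myopic-play it is $\Theta$. We use nothing else about these sets or about the choice of incentives.

## 3. Utility Learning Formulation

Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. Let $\beta$ be a distance generating function with modulus $\nu>0$. That is, $\beta$ is convex and continuous on $\Theta$, the set $\Theta^\circ$ where it has subgradients is convex, and on $\Theta^\circ$ it is continuously differentiable and $\nu$-strongly convex. Its Bregman divergence then satisfies
$$V(\theta,\theta'):=\beta(\theta')-\beta(\theta)-\langle\nabla\beta(\theta),\theta'-\theta\rangle\ \ge\ \tfrac\nu2\|\theta'-\theta\|^2$$
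for $\theta\in\Theta^\circ$ and $\theta'\in\Theta$.

Given estimates $\theta^k$ and step sizes $\eta_k>0$, write
$$V_k=V(\theta^k,\theta^*),\qquad e_k=\langle\xi^k,\theta^*-\theta^k\rangle,\qquad u_k=\eta_k(e_k+w^{k+1}).$$
The loss $\ell(\theta)=\frac12(y^{k+1}-\langle\xi^k,\theta\rangle)^2$ satisfies $\eta_k\nabla\ell(\theta^k)=-u_k\xi^k$. The prox-mapping update of [1] is therefore
$$\theta^{k+1}=\arg\min_{\theta\in\Theta^{k+1}}J_k(\theta),\qquad J_k(\theta)=V(\theta^k,\theta)-u_k\langle\xi^k,\theta-\theta^k\rangle. \tag{1}$$
As in [1], the initial estimate is fixed and the iterates lie in $\Theta^\circ$, so that $V_k$ and the next update are defined.

## 4. Convergence in the Noise Free Case

**Definition 1.** The algorithm is *stable* if $\|\xi^k\|_*^2\le c_s<\infty$ for all $k$. It is *persistently exciting* if $\xi^k(\xi^k)^T\succeq c_pI$ for all $k$, with $c_p>0$.

Put $\kappa=c_s/(2\nu)$. The following lemma holds with or without noise and is proved in Appendix A.

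**Lemma 1.** *If the algorithm is stable, then*
$$V_{k+1}\le V_k-u_ke_k+\kappa u_k^2 .$$

**Theorem 1.** *Suppose that $w^k\equiv0$, that the algorithm is stable, and that $\eta_k\equiv\eta$ with $\eta-\kappa\eta^2>\varepsilon>0$.*

*(a) $V_k$ converges and $e_k^2\to0$.*

*(b) If also $\beta=\frac12\|\cdot\|_2^2$, the algorithm is persistently exciting, and $\varepsilon<1/(2c_p)$, then*
$$\|\theta^k-\theta^*\|_2^2\le(1-2c_p\varepsilon)^k\,\|\theta^0-\theta^*\|_2^2 .$$

*Proof.* Since $u_k=\eta e_k$, Lemma 1 gives $\varepsilon e_k^2\le V_k-V_{k+1}$. The nonnegative sequence $V_k$ thus decreases to a limit, and its increments tend to zero. This proves (a). In (b) we have $e_k^2\ge c_p\|\theta^*-\theta^k\|_2^2=2c_pV_k$, so $V_{k+1}\le(1-2c_p\varepsilon)V_k$. ∎

This is [1, Theorem 1], with the same step sizes and the same rate, and without the excitation hypothesis in (a).

The matrix $\xi^k(\xi^k)^T$ has rank at most one, so persistence of excitation as defined in [1] can hold only when $m=1$. Our proof does not exploit this restriction. Indeed, the same estimate handles excitation over a window, which is possible in every dimension. For unconstrained gradient estimators the following conclusion is classical [11]. It is not needed for either theorem.

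**Corollary 1.** *Under the hypotheses of Theorem 1(a), suppose that $\sum_{t=k}^{k+N-1}\xi^t(\xi^t)^T\succeq c_pI$ for some $N\ge1$, some $c_p>0$, and all $k$. Then $\theta^k\to\theta^*$. If $\beta=\frac12\|\cdot\|_2^2$, the convergence is exponential.*

*Proof.* Let $s_k=\|\theta^{k+1}-\theta^k\|$. Inequality (4) in Appendix A gives
$$V_k-V_{k+1}\ge\eta e_k^2-\eta\sqrt{c_s}\,|e_k|s_k+\tfrac\nu2s_k^2\ge\delta(e_k^2+s_k^2)$$
for some $\delta>0$, because $\eta^2c_s<2\nu\eta$ makes the quadratic form positive definite. For $k\le t<k+N$, the Cauchy–Schwarz inequality yields
$$\langle\xi^t,\theta^*-\theta^k\rangle^2\le\Big(|e_t|+\sqrt{c_s}\sum_{j=k}^{t-1}s_j\Big)^2\le\frac{1+Nc_s}{\delta}\,(V_k-V_{k+N}).$$
Summing over $t$ gives $\|\theta^*-\theta^k\|_2^2\le C(V_k-V_{k+N})$, where $C=N(1+Nc_s)/(c_p\delta)$. The right side tends to zero. In the Euclidean case the left side is $2V_k$, so $V_{k+N}\le(1-2/C)V_k$. ∎

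## 5. Convergence in the Presence of Noise

As in [1], let $\theta^k,\xi^k,\eta_k,w^k$ be adapted to a filtration $(\mathcal F_k)$, and suppose that, almost surely (a.s.),
$$\mathbb E[w^{k+1}\mid\mathcal F_k]=0,\qquad \mathbb E[(w^{k+1})^2\mid\mathcal F_k]=\sigma^2 .$$
The planner's prediction error is $y^{k+1}-\langle\xi^k,\theta^k\rangle=e_k+w^{k+1}$. Put $S_k=\sum_{t<k}e_t^2$.

**Theorem 2.** *Suppose that the algorithm is stable and that $\sum_k\eta_k^2<\infty$ a.s.*

*(a) Almost surely, $V_k$ converges and $\sum_k\eta_ke_k^2<\infty$.*

*(b) Suppose also that, for finite positive constants $K_1,K_2,T$,*
$$\frac1{k\,\eta_{k-1}}\le K_1+K_2\frac{S_k}{k}\qquad\text{for all }k\ge T. \tag{2}$$
*Then*
$$\frac1k\sum_{t<k}\mathbb E\big[(e_t+w^{t+1})^2\mid\mathcal F_t\big]\to\sigma^2\quad\text{a.s.}$$

*(c) If, in addition to (2), $\sup_k\mathbb E[(w^{k+1})^4\mid\mathcal F_k]<\infty$ a.s., then*
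$$\frac1k\sum_{t<k}(e_t+w^{t+1})^2\to\sigma^2\quad\text{a.s.}$$

The proof is in Appendix B. Theorem 2 contains [1, Theorem 3], where one also assumes persistence of excitation, i.i.d. noise, monotone step sizes, and $\eta_k-\kappa\eta_k^2>0$.

The summability in (a) also gives parameter convergence under the excitation hypothesis of [1], a question that [1] leaves open.

**Corollary 2.** *Under the hypotheses of Theorem 2(a), suppose that the algorithm is persistently exciting, $\beta=\frac12\|\cdot\|_2^2$, and $\sum_k\eta_k=\infty$ a.s. Then $\theta^k\to\theta^*$ a.s.*

*Proof.* Almost surely $V_k$ converges and $2c_p\sum_k\eta_kV_k\le\sum_k\eta_ke_k^2<\infty$. The limit of $V_k$ must therefore be zero. ∎

## 6. Conclusion

Both convergence theorems for adaptive incentive design follow from a comparison of two values of the update objective. Without noise, the comparison makes $V_k$ monotone. With noise, a shift and a rescaling turn it into a nonnegative supermartingale inequality. Excitation is needed only to pass from accurate predictions to accurate estimates of the agents' types.

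## Appendix A. Proof of Lemma 1

The functions $J_k$ and $\beta$ differ by an affine function, so they have the same Bregman divergence:
$$V_{k+1}=J_k(\theta^*)-J_k(\theta^{k+1})-\langle\nabla J_k(\theta^{k+1}),\theta^*-\theta^{k+1}\rangle .$$
The inner product is nonnegative, because $\theta^{k+1}$ minimizes $J_k$ over a convex set containing $\theta^*$. Hence
$$V_{k+1}\le J_k(\theta^*)-J_k(\theta^{k+1}). \tag{3}$$
By (1), $J_k(\theta^*)=V_k-u_ke_k$. With $s_k=\|\theta^{k+1}-\theta^k\|$, strong convexity and stability give $J_k(\theta^{k+1})\ge\frac\nu2s_k^2-\sqrt{c_s}\,|u_k|s_k$. Thus
$$V_{k+1}\le V_k-u_ke_k+\sqrt{c_s}\,|u_k|s_k-\tfrac\nu2s_k^2 . \tag{4}$$
The sum of the last two terms is at most $\kappa u_k^2$, its maximum over $s_k$. ∎

## Appendix B. Proof of Theorem 2

We use Doob's theorem that a nonnegative supermartingale converges a.s. to a finite limit [12]. The next statement is the case of [5] that we need, with a direct proof.

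**Proposition 1.** *Let $X_k,a_k,b_k$ be finite, nonnegative and adapted, with $X_0$ constant. Suppose that $\mathbb E[X_{k+1}\mid\mathcal F_k]\le X_k-a_k+b_k$ and $\sum_kb_k<\infty$ a.s. Then, almost surely, $X_k$ converges to a finite limit and $\sum_ka_k<\infty$.*

*Proof.* Let $U_k=1+X_k+\sum_{t<k}a_t$. Since $U_k\ge1$,
$$\mathbb E[U_{k+1}\mid\mathcal F_k]\le U_k+b_k\le(1+b_k)U_k .$$
So $U_k/\prod_{t<k}(1+b_t)$ is a nonnegative supermartingale, and it converges a.s. The product has a finite limit, hence so does $U_k$. The increasing sums $\sum_{t<k}a_t\le U_k$ therefore converge, and then $X_k$ converges too. ∎

*Proof of Theorem 2.* Since $\Theta$ is compact, $e_k^2\le B:=c_s(\operatorname{diam}\Theta)^2$.

(a) Taking conditional expectations in Lemma 1 gives
$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le V_k-\eta_ke_k^2+\kappa(B+\sigma^2)\eta_k^2 .$$
Apply Proposition 1.

(b) Since $S_k\le Bk$, condition (2) gives $1/(t+1)\le(K_1+K_2B)\eta_t$ for $t\ge T$. By (a), $\sum_te_t^2/(t+1)<\infty$ a.s. For $k>N$,
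$$\frac{S_k}{k}\le\frac{S_N}{k}+\sum_{t\ge N}\frac{e_t^2}{t+1}.$$
Letting $k\to\infty$ and then $N\to\infty$ shows that $S_k/k\to0$ a.s. The average in (b) equals $\sigma^2+S_k/k$.

(c) By the triangle inequality in $\mathbb R^k$, the root mean squares of $(e_t+w^{t+1})_{t<k}$ and $(w^{t+1})_{t<k}$ differ by at most $\sqrt{S_k/k}$, which tends to zero. It remains to show that
$$M_k:=\frac1k\sum_{t<k}\big((w^{t+1})^2-\sigma^2\big)\to0\quad\text{a.s.}$$
For the i.i.d. noise of [1], this is the ordinary strong law of large numbers, and no fourth moment is needed. In general, set $M_0=0$. Then $(k+1)M_{k+1}=kM_k+(w^{k+1})^2-\sigma^2$, and $\big(\tfrac k{k+1}\big)^2\le1-\tfrac1{k+1}$, so
$$\mathbb E[M_{k+1}^2\mid\mathcal F_k]\le M_k^2-\frac{M_k^2}{k+1}+\frac{\mathbb E[(w^{k+1})^4\mid\mathcal F_k]}{(k+1)^2}.$$
By Proposition 1, almost surely $M_k^2$ converges and $\sum_kM_k^2/(k+1)<\infty$. The limit is therefore zero. ∎
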